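\documentclass[10pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist[enumerate,1]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\T}{\overline{\mathcal{T}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{On the failure of the Feller property in quadratic barycentric transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In every dimension $d\geq 2$, we construct a smooth, compactly supported perturbation of the standard Gaussian measure whose quadratic barycentric transport to that Gaussian has no continuous optimal kernel, and hence no optimal Feller process. For this pair the optimal cost is zero, while the least cost of an $L$-Lipschitz kernel is of exact order $L^{-4}$ as $L\to\infty$.
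\end{abstract}
\maketitle

\section{Introduction}
Given probability measures $\mu,\nu$ on $\R^d$ with finite second moments, let $\K(\mu,\nu)$ be the set of Borel probability kernels $q=(q_x)_{x\in\R^d}$ that send $\mu$ to $\nu$, and let $m_q(x)$ be the mean of $q_x$. The quadratic barycentric cost of \cite{GRST} is
\begin{equation}\label{eq:cost}
\T_2(\nu|\mu)=\min_{q\in\K(\mu,\nu)}\int\|m_q(x)-x\|^2\,\ud\mu(x).
\end{equation}
We call the minimizers \emph{optimal kernels}. Gozlan and Juillet \cite{GJ} showed that they consist of a $1$-Lipschitz map followed by a martingale step. Gozlan, Le Gouic and Samson \cite[Theorem 9]{GLS} obtained the dynamic formula
\begin{equation}\label{eq:BB}
\T_2(\nu|\mu)=\inf\left\{\E\int_0^1\|v_t\|^2\,\ud t\ :\ \ud X_t=v_t\,\ud t+\ud M_t,\ X_0\sim\mu,\ X_1\sim\nu\right\},
\end{equation}
where $v$ is progressively measurable and $M$ is a martingale. Using a convex paving built from a dual potential, together with the stretched Brownian motion of \cite{BBHK}, they also proved that some Markov process attains the infimum.

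We ask whether ``Markov'' can be improved to ``Feller'' when the marginals are regular. By a Feller process we mean a Markov process whose transition kernels $P_{r,t}$, $0\leq r\leq t\leq 1$, depend weakly continuously on the starting point. There are reasons to expect a positive answer. On the line, Kellerer's theorem \cite{Kellerer} always provides a Lipschitz optimal kernel. The optimal processes given in \cite{GLS} for Gaussian marginals are Feller. For the classical quadratic cost, the Brenier map between smooth positive densities on $\R^d$ is a smooth diffeomorphism \cite{CF}, so that McCann's interpolation is a Feller process.

The answer is negative in every dimension $d\geq2$. Let $\gamma$ be the standard Gaussian measure. Our main result, Theorem \ref{thm:main}, gives a function $h\in C_c^\infty(\R^d)$ such that, for all small $\eps>0$, the measures
\[
\mu=\gamma-\eps h\,\ud x,\qquad \nu=\gamma
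\]
are in convex order and every optimal kernel is discontinuous on a set of positive $(d-1)$-dimensional measure. Thus Strassen's theorem has no continuous version, even for smooth and uniformly log-concave densities. In particular, neither the stretched Brownian motion nor any other martingale from $\mu$ to $\gamma$ is Feller. We also show that no optimal process has martingale part $\ud M_t=\sigma(t,X_t)\,\ud B_t$ with $\sigma$ continuous in space and locally bounded on $[0,1]\times\R^d$.

The barycentric cost measures the size of this obstruction. Let $\T_{2,L}$ be the infimum in \eqref{eq:cost} over kernels that are $L$-Lipschitz for the bounded Lipschitz distance. When $\mu$ has a positive $C^1$ density with finite Fisher information $I(\mu)$, Gaussian smoothing gives, for every $\nu$,
\begin{equation}\label{eq:upper}
\T_{2,L}^{1/2}(\nu|\mu)\leq \T_2^{1/2}(\nu|\mu)+\frac{\sqrt{I(\mu)}}{2\pi L^2}.
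\end{equation}
For the pair above we prove the matching lower bound
\[
\T_2(\gamma|\mu)=0,\qquad \T_{2,L}^{1/2}(\gamma|\mu)\geq \frac{c}{L^2},\qquad\forall L\geq1,
\]
with $c>0$ independent of $L$. So, for $d\geq2$, neither smoothness nor uniform log-concavity of the marginals improves the exponent in \eqref{eq:upper}.

The closest earlier results concern Kellerer's theorem in higher dimension. Juillet \cite{Juillet} found a family of planar measures, increasing in convex order, that is not the marginal flow of any Lipschitz--Markov martingale. Pammer, Robinson and Schachermayer \cite{PRS} gave obstructions to the Markov property for families on $\R^4$ issued from a Dirac mass. They also proved that a Feller martingale diffusion exists once the marginals are convolved with Gaussians of positive, strictly increasing variance. Our example shows that regularity of the marginals cannot replace this convolution. Instability with respect to the marginals, which is a different question, is studied in \cite{BJ,BHP}. On the positive side, Ercan \cite[Theorem 15.1]{Ercan} joins any measure dominated by $\gamma$ in convex order to $\gamma$ by a continuous martingale with bounded volatility. By \cite{BS}, this martingale can be taken to be a weak solution of an equation $\ud X_t=\sigma(t,X_t)\,\ud B_t$ with $\sigma$ bounded and Borel. For our pair, $\sigma$ can therefore be bounded, but not bounded and continuous. To our knowledge, no pair of smooth positive densities in convex order without a continuous martingale kernel was known.

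Discontinuous kernels are easy to force with discontinuous densities, by placing different one-dimensional problems on parallel lines. The difficulty is to force different motions on the two sides of a hyperplane while keeping $\nu-\mu$ smooth across it. We do this by writing one function of one variable in two ways,
\[
H=U''/W=V''+R,\qquad U,V,R\geq0,
\]
where $W$ is a tent function. Above the hyperplane, the first expression is realized by spreading mass along the graphs of the multiples of $W$. Below it, the second is realized by horizontal and vertical spreading. The ends of the support of $H$ then receive their mass tangentially on one side and normally on the other. To show that every martingale behaves in this way, we use convex functions that saturate the convex order, as in \cite{DT,OS,GLS}.

Section \ref{sec:prelim} recalls the structure of optimal kernels and proves \eqref{eq:upper}. Section \ref{sec:construction} constructs $h$, and Section \ref{sec:main} proves Theorem \ref{thm:main}. Section \ref{sec:paving} draws two further consequences: the paving of \cite{GLS} can be strictly coarser than the irreducible one for every choice of potential, and the discontinuities cannot in general be confined to a closed null set. Section \ref{sec:polynomial} gives an explicit example with polynomial densities on a three-dimensional cube.

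\section{Optimal kernels, saturating functions and Lipschitz approximation}\label{sec:prelim}
All probability measures below have finite second moments. An absolutely continuous measure and its density are denoted by the same letter, and $\leq_c$ is the convex order. We write $q\psi(x)=\int\psi\,\ud q_x$. For $q\in\K(\mu,\nu)$, we let $(X_0,X_1)$ have law $\ud\mu(x)\,\ud q_x(x')$, and we set
\[
\eta(q)=\int\|m_q(x)-x\|\,\ud\mu(x).
\]
The cost of $q$ in \eqref{eq:cost} is at least $\eta(q)^2$. Martingale kernels are those with $\eta(q)=0$.

\subsection*{Optimal kernels}
By \cite[Theorem 1.2]{GJ}, there is a convex function $\varphi$ with $1$-Lipschitz gradient such that $\bar\mu=\nabla\varphi_\#\mu\leq_c\nu$, and $q\in\K(\mu,\nu)$ is optimal if and only if $m_q=\nabla\varphi$ $\mu$-almost everywhere. The measure $\bar\mu$ is the backward projection of $\mu$. When $\mu\leq_c\nu$, the cost vanishes by Strassen's theorem \cite{Strassen}. The optimal kernels are then the martingale kernels, and the optimal processes in \eqref{eq:BB} are the martingales from $\mu$ to $\nu$.

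\subsection*{Saturating functions}
A convex function $f$ is \emph{saturating} if $\int f\,\ud\mu=\int f\,\ud\nu\in\R$. Such a function confines martingales to its flat pieces \cite[Proposition 5]{GLS}. We need a version of this fact for kernels with a small drift.

\begin{lemma}\label{lem:cross}
Let $u:\R^d\to\R$ be convex and $2$-Lipschitz, and suppose that $u^+=\max(u,0)$ is saturating. For $q\in\K(\mu,\nu)$, let $C(u)$ be the event that exactly one of $u(X_0)$, $u(X_1)$ is strictly positive. Then
\[
\E\big[|u(X_1)|\one_{C(u)}\big]\leq2\eta(q).
\]
In particular, $\PP(C(u))=0$ if $\eta(q)=0$ and $\nu(u=0)=0$.
\end{lemma}
\begin{proof}
We have $u^+(X_1)=u(X_1)\one_{u(X_0)>0}+|u(X_1)|\one_{C(u)}$. Jensen's inequality gives
\[
\E[u(X_1)|X_0]\geq u(X_0)-2\|m_q(X_0)-X_0\|.
\]
Take expectations in the identity and use $\E u^+(X_1)=\E u^+(X_0)$.
\end{proof}

\subsection*{Lipschitz kernels}
Continuity of $x\mapsto q_x$ always refers to the weak topology. We say that $q$ is \emph{$L$-Lipschitz} if $q\psi$ is $L$-Lipschitz for every $1$-Lipschitz $\psi:\R^d\to[0,1]$. This is the class used to define $\T_{2,L}$. It contains the kernels that are $L$-Lipschitz for $W_1$ or for total variation, so our lower bound applies to both.

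The first item below is a known consequence of \cite{GJ,Kellerer}. The second uses the standard device of adding Gaussian noise and resampling from the posterior law.

\begin{proposition}\label{prop:upper}\
\begin{enumerate}
\item If $d=1$, then $\T_{2,L}(\nu|\mu)=\T_2(\nu|\mu)$ for all $L\geq1$.
\item If $\mu$ has a positive $C^1$ density on $\R^d$ and $I(\mu)=\int\|\nabla\log\mu\|^2\,\ud\mu<\infty$, then \eqref{eq:upper} holds for all $L>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) There is a martingale kernel $p\in\K(\bar\mu,\nu)$ with $W_1(p_x,p_{x'})\leq|x-x'|$ on a set of full $\bar\mu$-measure \cite{Kellerer,BHS}. Extend it by continuity to the closure of this set, affinely across bounded gaps, and by constants on the remaining half-lines. Then $x\mapsto p_{\varphi'(x)}$ is optimal and $1$-Lipschitz.

(ii) Let $(X,Y)$ be an optimal coupling and $N\sim\gamma$ an independent vector. Put $\tau=1/(2\pi L^2)$ and $Z=X+\sqrt\tau N$. Let $p_z$ be the law of $Y$ given $Z=z$, and set $q_x=\E[p_{x+\sqrt\tau N}]$, so that $q\in\K(\mu,\nu)$. The total variation distance between the laws of $x+\sqrt\tau N$ and $x'+\sqrt\tau N$ is at most $\|x-x'\|/\sqrt{2\pi\tau}$. Hence $q$ is $L$-Lipschitz.

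Since $\E[Z|X]=X$, we have $m_q(X)-X=\E\big[\E[Y-Z|Z]\,\big|\,X\big]$. Therefore
\[
\|m_q(X)-X\|_{L^2}\leq\|\E[Y-X|Z]\|_{L^2}+\sqrt\tau\,\|\E[N|Z]\|_{L^2}.
\]
The first term is at most $\|\E[Y-X|X,N]\|_{L^2}=\T_2^{1/2}(\nu|\mu)$. For $F\in C_c^\infty(\R^d)$, integration by parts in $N$ and then in $X$ gives
\[
\E[NF(Z)]=\sqrt\tau\,\E[\nabla F(Z)]=-\sqrt\tau\,\E[F(Z)\nabla\log\mu(X)].
\]
Thus $\E[N|Z]=-\sqrt\tau\,\E[\nabla\log\mu(X)|Z]$, and the second term is at most $\tau\sqrt{I(\mu)}$.
\end{proof}

\section{Construction of the marginals}\label{sec:construction}
This section builds the function $h$. Convex order will follow from an elementary fact. If $g$ is convex on $\R$, and $w\geq0$ is smooth on a compact interval $J$ with $w=w'=0$ at both endpoints, then
\begin{equation}\label{eq:ibp}
\int_J g\,w''=\int_J w\,\ud g'\geq0.
\end{equation}
Equality holds if and only if $g$ is affine on each subinterval of $J$ on which $w>0$.

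\subsection{Two decompositions of one profile}
Define
\[
W(s)=1-\frac{|s|}{3},\qquad
U(s)=\exp\left(-\frac{1}{(|s|-1)(2-|s|)}\right)\ \text{ if }1<|s|<2,
\]
and $U(s)=0$ otherwise. Fix $b\in(1,2)$ such that $U''>0$ on $(b,2)$. Let $H=U''/W$ for $1<|s|<2$, and $H=0$ elsewhere. The function $H$ is smooth and even.

\begin{lemma}\label{lem:profile}
There are $s_*\in(b,2)$ and smooth, even, nonnegative functions $V,R$, supported in $[-2,2]$, such that
\[
H=V''+R,\qquad V=0\ \text{on }[s_*,\infty),\qquad V>0\ \text{on }[-b,b],\qquad R(0)>0.
\]
\end{lemma}
\begin{proof}
On $(0,3)$, put $r=(1/W)''=6/(3-s)^3>0$, and note that $(s-t)/W(s)=-3+(3-t)/W(s)$. Two integrations by parts give
\[
k:=\int_0^2H=\int_0^2rU>0
\]
and, for $0\leq t<2$,
\[
G(t):=\int_t^2(s-t)H(s)\,\ud s=\frac{U(t)}{W(t)}+(3-t)\int_t^2rU>0.
\]
Let $m=\min_{[0,b]}G>0$. Choose $s_*\in(b,2)$ and a smooth $\beta:\R\to[0,1]$, equal to $0$ on $(-\infty,b]$ and to $1$ on $[s_*,\infty)$, such that $k_1:=\int\beta H<\min(k,m/4)$. This holds as soon as $\beta$ vanishes up to a point close enough to $2$. Note that $\beta H\geq0$.

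Next choose $0<\delta<\min(1,m/(2k))$ and a smooth even $R_0\geq0$, supported in $[-\delta,\delta]$, with $R_0(0)>0$ and $\int_0^\infty R_0=k-k_1$. Set
\[
R(s)=R_0(s)+(\beta H)(|s|),\qquad V(t)=\int_t^\infty(s-t)(H-R)(s)\,\ud s.
\]
Then $V''=H-R$. Since $H-R$ is even and has integral zero, $V$ is even. On $[b,\infty)$ we have $H-R=(1-\beta)H\geq0$, so $V\geq0$ there and $V=0$ on $[s_*,\infty)$. For $0\leq t\leq b$, we have $V(t)\geq m-2k_1-\delta k>0$.
\end{proof}

\subsection{Gluing along a hyperplane}
Fix a nonnegative $\chi\in C_c^\infty((-2,2))$ equal to $1$ on $[-1,1]$, and let $\zeta(y)=y^2\chi(y)/2$. For $|s|\leq2$, define
\[
h_0(s,y)=
\begin{cases}
H(s)\,\chi\big(y/W(s)\big),& y\geq0,\\
V''(s)\chi(y)+R(s)\zeta''(y),& y\leq0,
\end{cases}
\]
and let $h_0=0$ for $|s|>2$. By Lemma \ref{lem:profile}, $h_0(s,y)=H(s)$ whenever $|y|\leq1/3$. Hence $h_0$ is smooth, with support in $[-2,2]^2$.

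We write the points of $\R^d$ as $x=(s,y,z)\in\R\times\R\times\R^{d-2}$, and regard functions of $s$ as functions of $x$. Let $\kappa$ be a smooth probability density supported in the unit ball of $\R^{d-2}$, and set
\[
h(x)=h_0(s,y)\kappa(z).
\]
When $d=2$, the variable $z$ and the factor $\kappa$ are absent. Finally, let $x^*=(s,-y,z)$ and, for $\ell\in[0,1]$,
\[
u_\ell(x)=y-\ell W(s),\qquad S_\ell=\{u_0>0\}\cap\{u_\ell\leq0\}=\{0<y\leq\ell W(s)\}.
\]
The function $u_\ell$ is convex and $2$-Lipschitz, and the set $S_\ell$ is convex.

\begin{proposition}\label{prop:h}\
\begin{enumerate}
\item $\int fh\geq0$ for every convex $f:\R^d\to\R$. Moreover, $\int h_0=0$.
\item $\int u_\ell^+h=0$ for every $\ell\in[0,1]$.
\item $\int_{\{y\leq0\}}\phi(s)h=0$ for every continuous $\phi$ that vanishes on $(-\infty,s_*]$.
\item $h(x)=h(x^*)$ on $S_1$, and $\int_{S_\ell}\psi(s)h=\ell\int\psi U''$ for every continuous $\psi$ and $\ell\in[0,1]$.
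\end{enumerate}
\end{proposition}
\begin{proof}
It is enough to treat $d=2$. For continuous $f$, the substitution $y=cW(s)$ in the upper half-plane and Fubini's theorem give
\begin{align}
\int_{\{y>0\}}fh_0&=\int_0^2\chi(c)\int_{1<|s|<2}f\big(s,cW(s)\big)U''(s)\,\ud s\,\ud c,\label{eq:up}\\
\int_{\{y\leq0\}}fh_0&=\int_{-2}^0\chi(y)\int_{-2}^2f(s,y)V''(s)\,\ud s\,\ud y+\int_{-2}^2R(s)\int_{-2}^0f(s,y)\zeta''(y)\,\ud y\,\ud s.\label{eq:down}
\end{align}
The function $W$ is affine on $[1,2]$ and on $[-2,-1]$, and $\zeta(0)=\zeta'(0)=0$. So for convex $f$ all the inner integrals are nonnegative by \eqref{eq:ibp}, and they vanish for $f=1$. This proves (i).

For $f=u_\ell^+$, we have $f(s,cW(s))=(c-\ell)^+W(s)$, which is affine on both intervals. Also $f=0$ on $[-2,2]\times(-\infty,0]$. This proves (ii). Item (iii) follows from \eqref{eq:down}, because $\phi V''=0$ and $\int_{-2}^0\zeta''=0$. For (iv), observe that $h_0(s,\pm y)=H(s)$ on $S_1$ and that $WH=U''$.
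\end{proof}

\section{Discontinuity of optimal kernels and processes}\label{sec:main}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let $d\geq2$, let $h\in C_c^\infty(\R^d)$ be as in Section \ref{sec:construction}, and let $\eps>0$ satisfy $\eps|h|\leq\gamma/2$. Then $\mu=\gamma-\eps h$ is a smooth positive probability density with $\mu\leq_c\gamma$, so that $\T_2(\gamma|\mu)=0$. The following hold for the transport from $\mu$ to $\gamma$.
\begin{enumerate}
\item Every optimal kernel is discontinuous at all points of a subset of $\{y=0\}$ of positive $(d-1)$-dimensional measure. In particular, no optimal process in \eqref{eq:BB} is Feller.
\item There are $c,C>0$, depending on $\mu$, such that
\[
cL^{-4}\leq\T_{2,L}(\gamma|\mu)\leq CL^{-4},\qquad\forall L\geq1.
\]
\item No optimal process in \eqref{eq:BB} satisfies $\ud M_t=\sigma(t,X_t)\,\ud B_t$, where $B$ is a Brownian motion and the matrix field $\sigma$ is Borel, locally bounded on $[0,1]\times\R^d$ and continuous in $x$.
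\end{enumerate}
\end{theorem}

As $\eps\to0$, the Hessian of $-\log\mu$ tends uniformly to the identity, so $\mu$ is uniformly log-concave for small $\eps$.

Items (i) and (ii) come from a single inequality. We prove it for any probability densities $\mu,\nu$ that satisfy
\begin{equation}\label{eq:A}
\nu-\mu=\eps h,\qquad \mu(x)=\mu(x^*)\ \text{ on }S_1,\qquad \mu(x),\nu(x)\leq\rho(s,z)\ \text{ on }\R^d,
\end{equation}
where $\eps>0$ and $\rho$ is a probability density on $\R^{d-1}$ with $\int s^2\rho\leq4$. These conditions hold for $\mu=\nu-\eps h$ when $\eps|h|\leq\nu/2$ and $\nu$ is either $\gamma$ or the uniform law on $(-3,3)^d$. In both cases $\rho$ is the $(s,z)$-marginal of $\nu$.

Fix a nonzero $\psi\in C_c^\infty((s_*,2))$ with $0\leq\psi\leq1$ and $|\psi'|,|\psi''|\leq1$, and put
\[
\lambda=\eps\int\psi U''.
\]
Then $\lambda>0$ by the choice of $b$, and $\lambda=\int_{S_1}\psi\,\ud(\nu-\mu)\leq1$. Let $\phi$ be the convex function that vanishes on $(-\infty,s_*]$ and satisfies $\phi''=\one_{(s_*,2)}$. Then $0\leq\phi(s)\leq|s|$, and the functions $\phi\pm\psi$ are convex and $2$-Lipschitz.

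\begin{proposition}\label{prop:key}
Assume \eqref{eq:A}. For all $q\in\K(\mu,\nu)$ and $\ell\in(0,1]$,
\begin{equation}\label{eq:key}
\int_{S_\ell}\big(q\psi(x)-q\psi(x^*)\big)\,\ud\mu(x)\geq\lambda\ell-16\sqrt{\eta(q)}-2\eta(q).
\end{equation}
\end{proposition}
\begin{proof}
Write $\eta=\eta(q)$, $X_i=(s_i,y_i,z_i)$ for $i=0,1$, and $g=q\psi-\psi$.

We first bound the mass that crosses the surfaces $\{u_\ell=0\}$, $\ell\in[0,1]$. For a nonnegative function $w$ of $s$ and $\delta>0$,
\[
w(s_1)\one_{C(u_\ell)}\leq w(s_1)\one_{|u_\ell(X_1)|\leq\delta w(s_1)}+\delta^{-1}|u_\ell(X_1)|\one_{C(u_\ell)}.
\]
Integrating first in $y$ and using $\nu\leq\rho$, we see that the first term has expectation at most $2\delta\int w^2\rho$. The second has expectation at most $2\eta/\delta$, by Lemma \ref{lem:cross} and Proposition \ref{prop:h}(ii). Optimizing over $\delta$, with $w=1$ and then $w=\phi$, we obtain
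\begin{equation}\label{eq:leak}
\PP(C(u_\ell))\leq4\sqrt\eta,\qquad\E\big[\phi(s_1)\one_{C(u_\ell)}\big]\leq8\sqrt\eta.
\end{equation}

Consider the upper side. Outside $C(u_0)\cup C(u_\ell)$, the events $\{X_0\in S_\ell\}$ and $\{X_1\in S_\ell\}$ coincide. Since $0\leq\psi\leq1$, \eqref{eq:leak} and Proposition \ref{prop:h}(iv) give
\begin{equation}\label{eq:above}
\int_{S_\ell}g\,\ud\mu\geq\int_{S_\ell}\psi\,\ud(\nu-\mu)-8\sqrt\eta=\lambda\ell-8\sqrt\eta.
\end{equation}

Now consider the lower side. Jensen's inequality for $\phi+\psi$ and $\phi-\psi$ shows that, for $\mu$-almost every $x$,
\[
|g(x)|\leq q\phi(x)-\phi(x)+2\|m_q(x)-x\|.
\]
By \eqref{eq:leak} and Proposition \ref{prop:h}(iii),
\[
\E\big[(\phi(s_1)-\phi(s_0))\one_{y_0\leq0}\big]\leq\int_{\{y\leq0\}}\phi\,\ud(\nu-\mu)+\E\big[\phi(s_1)\one_{C(u_0)}\big]\leq8\sqrt\eta.
\]
Using the symmetry of $\mu$ in \eqref{eq:A}, we deduce that
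\begin{equation}\label{eq:below}
\int_{S_\ell}g(x^*)\,\ud\mu(x)\leq\int_{\{y\leq0\}}|g|\,\ud\mu\leq8\sqrt\eta+2\eta.
\end{equation}
Subtracting \eqref{eq:below} from \eqref{eq:above} proves \eqref{eq:key}, because $\psi(x^*)=\psi(x)$.
\end{proof}

\begin{corollary}\label{cor:disc}
Assume \eqref{eq:A}, and let $q\in\K(\mu,\nu)$ be a martingale kernel. The set of $(s,z)$ such that $q$ is discontinuous at $(s,0,z)$ has $\rho$-measure at least $\lambda$.
\end{corollary}
\begin{proof}
By \eqref{eq:key} and $\mu\leq\rho$,
\[
\lambda\leq\int\left(\frac1\ell\int_0^\ell|q\psi(s,y,z)-q\psi(s,-y,z)|\,\ud y\right)\rho(s,z)\,\ud s\,\ud z.
\]
The inner average is at most $1$. It tends to $0$ with $\ell$ whenever $q$ is continuous at $(s,0,z)$. The claim follows by dominated convergence on the set of such $(s,z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:h}(i) shows that $\mu$ is a probability density and that $\mu\leq_c\gamma$. Optimal kernels are thus martingale kernels, and Corollary \ref{cor:disc} applies to them. The kernel $P_{0,1}$ of an optimal Markov process is one of them. This proves (i).

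The upper bound in (ii) follows from Proposition \ref{prop:upper}, since $I(\mu)<\infty$. For the lower bound, let $q\in\K(\mu,\gamma)$ be $L$-Lipschitz and put $\eta=\eta(q)$. The left-hand side of \eqref{eq:key} is at most $\int_0^\ell2Ly\,\ud y=L\ell^2$. Taking $\ell=\lambda/(2L)\leq1$ gives
\[
16\sqrt\eta+2\eta\geq\frac{\lambda^2}{4L}.
\]
If $\eta\leq1$, this yields $\sqrt\eta\geq\lambda^2/(72L)$, and the same bound is trivial if $\eta>1$. The cost of $q$ is therefore at least $\eta^2\geq(\lambda^2/72)^4L^{-4}$.

We turn to (iii). Suppose that $X_t=(s_t,y_t,z_t)$ is such a process. It is a continuous square-integrable martingale, and $\ud\langle s\rangle_t=a(t,X_t)\,\ud t$ with $a=(\sigma\sigma^T)_{11}$. Its paths obey three constraints, almost surely.
\begin{itemize}
\item The process $z_t$ is constant, because $\E\|z_1-z_0\|^2=\eps\int\|z\|^2h=0$.
\item By Lemma \ref{lem:cross}, $\{y_0\leq0\}=\{y_1\leq0\}$ and $\{X_0\in S_\ell\}=\{X_1\in S_\ell\}$ for each $\ell$. Since $X_t=\E[X_1|\mathcal F_t]$, we have $y_t\leq0$ on the first event and $X_t\in\overline{S_\ell}$ on the second.
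\item The process $s_t$ is constant on $A=\{y_0\leq0,\ s_*<s_0<2\}$. Indeed, the previous point and Proposition \ref{prop:h}(iii) give
\[
\E\big[\big(\phi(s_1)-\phi(s_0)-\phi'(s_0)(s_1-s_0)\big)\one_{y_0\leq0}\big]=0.
\]
The integrand is nonnegative, and it is positive on $A\cap\{s_1\neq s_0\}$. So $s_1=s_0$ on $A$, and conditioning on $\mathcal F_t$ gives $s_t=s_0$ there.
\end{itemize}

By the last point, for almost every $t$ we have $a(t,X_t)=0$ almost surely on $A$. Fix such a $t$ and a point $x=(s,0,z)$ with $s_*<s<2$. For $\delta>0$, the event $A_\delta=A\cap\{\|X_0-x\|<\delta\}$ has positive probability, and
\[
\E\big[|y_t|\,\big|\,A_\delta\big]=\E\big[|y_0|\,\big|\,A_\delta\big]<\delta.
\]
The other coordinates do not move on $A_\delta$. So with positive probability we have both $\|X_t-x\|<2\delta$ and $a(t,X_t)=0$. By continuity,
\begin{equation}\label{eq:avanish}
a(t,\cdot)=0\quad\text{on }(s_*,2)\times\{0\}\times\R^{d-2},\qquad\text{for almost every }t.
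\end{equation}

Let $\Gamma_\ell=\{X_0\in S_\ell,\ \|z_0\|\leq1\}$. This event has probability at most $\ell$ and agrees almost surely with $\{X_1\in S_\ell,\ \|z_1\|\leq1\}$. Let $K_\ell=\operatorname{supp}\psi\times[0,\ell]\times\{\|z\|\leq1\}$. Proposition \ref{prop:h}(iv) and It\^o's formula give
\[
\lambda\ell=\E\big[(\psi(s_1)-\psi(s_0))\one_{\Gamma_\ell}\big]
=\frac12\E\left[\one_{\Gamma_\ell}\int_0^1\psi''(s_t)a(t,X_t)\,\ud t\right]
\leq\frac\ell2\int_0^1\max_{K_\ell}a(t,\cdot)\,\ud t.
\]
As $\ell\to0$, the last integral tends to $0$, by \eqref{eq:avanish}, continuity in $x$ and dominated convergence. This contradicts $\lambda>0$.
\end{proof}

\begin{remark}
Let $\mu$ be as in Theorem \ref{thm:main}.
\begin{itemize}
\item The path $\mu_t=(1-t)\mu+t\gamma$ increases in convex order, so it is a geodesic in the sense of \cite{GLS}. Its density is smooth in $(t,x)$. Each pair $(\mu_r,\mu_t)$ with $r<t$ satisfies \eqref{eq:A}. Hence a Markov martingale with these marginals has no continuous transition kernel between any two distinct times.

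\item The obstruction persists with a nonzero drift. Let $f$ be smooth, convex and nonconstant, with bounded Hessian and $\int fh=0$; the last condition holds if $f$ is affine on $[-2,2]^d$. As in \cite[Proposition 7]{GLS}, put $T=\mathrm{Id}+\nabla f$ and $\mu'=T_\#\mu$, which again has a smooth positive density. For $q'\in\K(\mu',\gamma)$, let $q_x=q'_{T(x)}$. By convexity,
\[
\|T(x)-m_q(x)\|^2\geq\|\nabla f(x)\|^2+2\big(f(x)-qf(x)\big)+\|x-m_q(x)\|^2.
\]
The middle term has $\mu$-integral zero. Hence $\T_2(\gamma|\mu')=\int\|\nabla f\|^2\,\ud\mu>0$, and $q'$ is optimal exactly when $q$ is a martingale kernel. So no optimal $q'$ is continuous, and $\T_{2,L}(\gamma|\mu')\geq\T_2(\gamma|\mu')+c'L^{-4}$ for some $c'>0$ and all $L\geq1$.

\item The pair $(\mu,\gamma)$ is not irreducible, and we do not claim that discontinuity survives perturbation. However, no uniform Lipschitz estimate holds for nearby irreducible pairs. For $\tau>0$, the pair $\big(\mu,\mathcal N(0,(1+\tau)I_d)\big)$ is irreducible: adding independent noise gives a martingale kernel whose conditional laws have positive densities. Take any $L$-Lipschitz martingale kernel for this pair, with $L\geq1$, and divide the arrival point by $\sqrt{1+\tau}$. The result is an $L$-Lipschitz element of $\K(\mu,\gamma)$ with cost at most $d\tau^2$. Thus $L\geq(c/d)^{1/4}\tau^{-1/2}$.
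\end{itemize}
\end{remark}

\section{Convex paving and the set of discontinuities}\label{sec:paving}

\subsection{A constraint that no dual potential detects}
For a convex function $f$, let $D_f(x)$ be the largest relatively open convex set that contains $x$ and on which $f$ is affine. The paving of \cite{GLS} consists of these cells for a dual optimizer $f$. By \cite[Lemma 2]{GLS}, such an $f$ is saturating for the pair $(\bar\mu,\nu)$. One could hope to recover the irreducible paving of De March and Touzi \cite{DT} by choosing the best initial measure with a given backward projection, and the best dual optimizer. Our example rules this out.

\begin{proposition}
Let $d=2$, let $\mu$ be as in Theorem \ref{thm:main}, and let $\Delta$ be the open triangle with vertices $(0,0)$, $(2,0)$, $(0,-1)$.
\begin{enumerate}
\item Every convex $f:\R^2\to\R\cup\{+\infty\}$ that is saturating for $(\mu,\gamma)$ is affine on $\Delta$. Thus $D_f(x)$ is two-dimensional for all $x\in\Delta$.
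\item For every martingale kernel $q\in\K(\mu,\gamma)$ and almost every $x=(s,y)\in\Delta$ with $s>s_*$, the measure $q_x$ is carried by the vertical line through $x$.
\end{enumerate}
\end{proposition}
\begin{proof}
Item (ii) is the identity $s_1=s_0$ on $A$ from the proof of Theorem \ref{thm:main}(iii). Its proof used only that $(X_0,X_1)$ is a martingale coupling.

For (i), note that $f$ is finite and continuous, being convex and $\gamma$-integrable. The three nonnegative terms in \eqref{eq:up} and \eqref{eq:down} all vanish. By the equality case of \eqref{eq:ibp} and continuity, $f$ is affine on each of the segments
\[
[1,2]\times\{0\},\qquad[-b,b]\times\{y\}\ \ (-1\leq y\leq0),\qquad\{s\}\times[-1,0]\ \ (s\text{ near }0).
\]
The last two families show that $f=c_0+c_1s+c_2y+c_3sy$ on $[-b,b]\times[-1,0]$, and convexity forces $c_3=0$. After subtracting an affine function, $f$ vanishes on this rectangle and is nonnegative everywhere. Since $b>1$, the first segment gives $f(2,0)=0$. Hence $f=0$ on $\Delta$.
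\end{proof}

\subsection{Failure of partial regularity}
For densities that are smooth and bounded above and below on bounded open sets, the Brenier map is smooth outside a relatively closed null set \cite{DF}. Optimal barycentric kernels have no such property.

\begin{proposition}
Let $d\geq2$, $\delta>0$, and let $\nu$ be the uniform law on $[0,1]^d$. There is a probability density $\mu\in C^\infty([0,1]^d)$, with $1/2\leq\mu\leq3/2$ and $\mu\leq_c\nu$, such that any open subset of the cube on which some optimal kernel is continuous has volume less than $\delta$.
\end{proposition}
\begin{proof}
Take a Cantor set $K\subset[0,1]$ such that $K^d$ has volume greater than $1-\delta$. Enumerate as $Q_1,Q_2,\dots$ the products of $d$ bounded gaps of $K$, and choose affine maps $\Phi_n$ sending $Q_n$ onto $(-3,3)^d$. On the cube, set
\[
\mu=1-\sum_n\eps_n\,h\circ\Phi_n,
\]
with $\eps_n>0$ so small that the $n$-th term has $C^n$ norm at most $2^{-n-1}$. Then $\mu$ is smooth, lies between $1/2$ and $3/2$, and satisfies $\mu\leq_c\nu$ by Proposition \ref{prop:h}(i).

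Let $q$ be an optimal kernel. For $c\in K$ and $1\leq i\leq d$, the function $(x_i-c)^+$ is affine on each $Q_n$, and is therefore saturating. By Lemma \ref{lem:cross}, $q$ sends $\mu|_{Q_n}$ to $\nu|_{Q_n}$. After normalization and the change of variables $\Phi_n$, this pair satisfies \eqref{eq:A} with $\rho$ uniform on $(-3,3)^{d-1}$. By Corollary \ref{cor:disc}, $q$ has a discontinuity in each $Q_n$. Every neighbourhood of a point of $K^d$ contains some $Q_n$. So an open set on which $q$ is continuous is disjoint from $K^d$.
\end{proof}

\section{A polynomial example in dimension three}\label{sec:polynomial}
The function $h$ was built from cutoff functions. In dimension three, a related mechanism works with real-analytic densities. Let $\nu$ be the uniform law on $[-1,1]^3$, and let
\[
P(x)=(3x_1^2-1)(6x_3^2+6x_3+1)+(3x_2^2-1)(6x_3^2-6x_3+1)+15x_3^4-12x_3^2+1.
\]
On the cube, $|P|\leq32$.

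\begin{proposition}
The measure $\mu=(1-P/64)\,\nu$ is a probability measure with $\mu\leq_c\nu$. Every optimal kernel from $\mu$ to $\nu$ is discontinuous on a subset of positive area of the disc $D=\{x_3=0,\ x_1^2+x_2^2<1/3\}$.
\end{proposition}
\begin{proof}
We have $P=\partial_1^2A_1+\partial_3^2A_3$, where
\[
A_1=\tfrac14(1-x_1^2)^2(6x_3^2+6x_3+1),\qquad A_3=\tfrac12x_3^2(1-x_3)^2(3x_2^2+2x_3+x_3^2).
\]
Both functions are nonnegative on the upper half of the cube. By \eqref{eq:ibp}, $\int_{\{x_3>0\}}fP\,\ud\nu\geq0$ for convex $f$, with equality when $f$ is affine or $f=x_2^2$. The identity $P(x_1,x_2,x_3)=P(x_2,x_1,-x_3)$ gives the same statement on the lower half, with $x_1^2$ in place of $x_2^2$. Hence $\mu$ is a probability measure, $\mu\leq_c\nu$, and $x_3^+$ is saturating.

Let $q$ be an optimal kernel and $(X,Y)$ the associated martingale coupling; subscripts now denote coordinates. By Lemma \ref{lem:cross}, $X_3$ and $Y_3$ have the same sign almost surely. Therefore
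\[
\E\big[(Y_2-X_2)^2\one_{X_3>0}\big]=\int_{\{x_3>0\}}x_2^2\,\ud(\nu-\mu)=0.
\]
So $Y_2=X_2$ and $Y_3>0$ when $X_3>0$. Likewise, $Y_1=X_1$ and $Y_3<0$ when $X_3<0$. If $q$ is continuous at $x\in D$, approaching $x$ from both sides shows that $q_x=\delta_x$.

Suppose that $q$ is continuous at almost every point of $D$. Let $\omega(x)=(1-3x_1^2-3x_2^2)^+$ and $F_\ell(x)=\omega(x)(\ell-|x_3|)^+$. Since $P=-\omega$ on $D$,
\begin{equation}\label{eq:neg}
\lim_{\ell\to0}\ell^{-2}\int F_\ell\,\ud(\nu-\mu)=-\frac1{512}\int_D\omega^2<0.
\end{equation}
On the other hand,
\[
F_\ell(Y)\geq\omega(X)(\ell-|Y_3|)^+-\ell|\omega(Y)-\omega(X)|,
\]
and $\E[(\ell-|Y_3|)^+|X]\geq(\ell-|X_3|)^+$ because $\E[|Y_3|\,|X]=|X_3|$. Use these bounds on $\{F_\ell(X)>0\}$, and $F_\ell(Y)\geq0$ on its complement. This gives
\[
\int F_\ell\,\ud(\nu-\mu)\geq-\ell\int_{\{F_\ell>0\}}\int|\omega(x')-\omega(x)|\,\ud q_x(x')\,\ud\mu(x).
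\]
The inner integral is bounded, and it tends to $0$ as $x_3\to0$ for almost every $(x_1,x_2,0)\in D$. The right-hand side is therefore $o(\ell^2)$, which contradicts \eqref{eq:neg}.
\end{proof}

\end{document}
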